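# Trading Lifetime for Burstiness in Networks with End-to-End Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**—When packets have deadlines and links have peak capacities, timely throughput depends on the whole law of the arrivals. We ask when a law $f$ is at least as good as a law $g$ on *every* network, and how much of the difference is removed by $\Delta$ extra slots of lifetime. We assume divisible traffic, centralized control, and bounded i.i.d. arrival vectors of equal mean. Networks may have link costs and constant-rate background traffic. With no extra lifetime, the worst-case loss of throughput is zero exactly when $f$ precedes $g$ in the convex order. As $\Delta$ grows there are three regimes, apart from boundary cases. If the cumulant generating function of $f$ lies below that of $g$ with a margin, one finite $\Delta$ removes the loss on all networks. If it lies above somewhere, but $f$ has strictly smaller covariance, the loss is $e^{-\Theta(\Delta)}$. If $f$ has larger variance in some direction, the loss is $\Theta(1/\Delta)$. For uncorrelated streams with means $\lambda_i$ and standard deviations $\sigma_{f,i},\sigma_{g,i}$, the coefficient of $1/\Delta$ is $\sum_i(\sigma_{f,i}-\sigma_{g,i})_+^2/(2\lambda_i)$. For one stream whose lower tail is lighter under $f$, we also find the exact exponent in the middle regime.

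## I. Introduction

Real-time services such as machine control and augmented reality can use a packet only if it arrives before its deadline. A network that carries them is therefore judged by its *timely throughput*, the rate of on-time deliveries, and by the cost of the resources it uses.

Cai, Llorca, Tulino and Molisch [1] formalized this control problem with queues that track packet lifetimes. They observed that under peak link capacities the mean arrival rate does not determine performance. They therefore defined the stability region as a set of arrival *laws* paired with reliability levels. Their experiments compare four laws of equal mean, ranked by variance. Performance improves both when arrivals become less variable and when lifetimes become longer.

This suggests that lifetime can be exchanged for burstiness. Suppose that a network was planned for a law $g$, and that the traffic follows another law $f$ with the same mean. Two questions arise:

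- *When is $f$ at least as good as $g$ on every network?*
- *If it is not, how much of the difference is removed by $\Delta$ extra slots of lifetime, with $\Delta$ chosen independently of the network?*

### A. Related Work

Guarantees for multi-hop scheduling with deadlines usually compare a policy with a relaxation that uses only mean rates. Singh and Kumar [2] and Cai *et al.* [1] solve average-constrained problems of this kind. Tsanikidis and Ghaderi [3] obtain a $(1-\epsilon)$-approximation under peak constraints when capacities are $\Omega(\epsilon^{-2}\log(H/\epsilon))$, where $H$ bounds the route length. These results do not compare two random laws.

For single queues, monotonicity in the convex order is classical [4]. Its proof by conditional expectation is also standard in stochastic linear programming [5], and we claim no novelty for that direction. Effective bandwidths [6] describe the asymptotic loss of a given queue, and stochastic regulators [7] enforce a prescribed burstiness bound. We seek comparisons that are uniform over topologies, capacities, costs and lifetimes, together with matching converses.

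Our formulation is modeled on the comparison of statistical experiments by Blackwell and Le Cam [8], [9]. Cumulant conditions are known to govern first-order stochastic dominance and Blackwell dominance in large samples [10]–[12]. Lemma 2 below is a convex-order statement of the same kind, which we use as a tool and prove for completeness. We also borrow causal couplings [13] and Itai's idea of copying a variable through saturated links [14].

### B. Contributions

Let $\delta_\Delta(f,g)$ be the largest loss of timely throughput, over all networks and cost budgets, when $g$ is replaced by $f$ and lifetimes grow by $\Delta$. To our knowledge, this quantity has not been studied. For divisible traffic and bounded i.i.d. arrivals of equal mean, our results are as follows.

1. The convex order is *necessary* for $\delta_0=0$, even with a single destination (Theorem 1). The proof uses link costs and background traffic.
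2. Apart from boundary cases, $\delta_\Delta$ is eventually zero, or $e^{-\Theta(\Delta)}$, or $\Theta(1/\Delta)$. Covariances and cumulant generating functions decide which (Theorem 2).
3. For uncorrelated streams, we find the limit of $\Delta\delta_\Delta$. Disjoint single links are asymptotically the worst network (Theorem 3).
4. For one stream with smaller variance and a lighter lower tail under $f$, we find the exact decay exponent. A single link is again the worst network (Theorem 4).

Sections II and III give the model and the problem. Sections IV and V develop upper and lower bounds, which are combined in Section VI. Sections VII–IX contain examples, extensions and conclusions. The longer proofs are in the appendices.

## II. System Model

### A. Network Model

We use the peak-constrained model of [1]. A network $\mathcal N$ is a finite directed graph with a destination $d$ that has no outgoing links. Each link $e$ has a capacity $C_e$ per slot and a nonnegative unit cost, and takes one slot to cross.

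The network carries $k$ *random streams* and finitely many constant-rate *background streams*. It assigns to each stream $i$ a source $s_i\ne d$ and a lifetime $L_i$. The background streams count as part of $\mathcal N$.

### B. Arrival Model

The arrivals $a(t)\in[0,A]^k$ of the random streams are i.i.d. over $t=1,2,\dots$. Their coordinates may be dependent. Throughout, $X\sim f$ and $Y\sim g$ have the same mean $\lambda$, with all $\lambda_i>0$. We write $\bar X_n$ and $\bar Y_n$ for averages of $n$ independent copies.

### C. Admissible Policy Space

Let $x_e^{i,t_0}(t)\ge0$ be the amount of stream-$i$ traffic that arrived in slot $t_0$ and crosses $e$ in slot $t$. It is a real number, and it vanishes unless $t_0<t\le t_0+L_i$. The capacity and availability constraints are

$$\sum_{i,t_0}x_e^{i,t_0}(t)\le C_e,\tag{1}$$

$$\sum_{t'\le t}x_{v\to}^{i,t_0}(t')\le\sum_{t'<t}x_{\to v}^{i,t_0}(t')+\mathbb 1\{v=s_i\}\,a_i(t_0)\quad(v\neq d),\tag{2}$$

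where the arrows denote sums over outgoing and incoming links. An admissible policy chooses $x(t)$ from the arrivals before slot $t$ and independent randomness. It may know the arrival law.

The labels $(i,t_0)$ are only bookkeeping. Summing labels with equal remaining lifetime gives the queues of [1]. Conversely, a policy for those queues can be labeled by drawing proportionally from their contents.

The timely throughput of a policy is the lower limit of the time-averaged expected flow into $d$, including background traffic. Its cost is the upper limit of the time-averaged expected link cost.

## III. Problem Formulation

Let $T(\mathcal N,f,h)$ be the supremum of timely throughput under $f$ over policies of cost at most $h$. Dividing it by the total arrival rate gives the best reliability level within budget $h$. Let $\mathcal N^{+\Delta}$ be $\mathcal N$ with the lifetimes of the random streams increased by $\Delta$.

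**Definition 1 (Throughput Gap).**
$$\delta_\Delta(f,g)=\sup_{\mathcal N,\,h\ge0}\big[T(\mathcal N,g,h)-T(\mathcal N^{+\Delta},f,h)\big].$$

The gap is nonnegative and nonincreasing in $\Delta$. The worst network may depend on $\Delta$. Table I lists the notation used to describe the gap.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $\Sigma_f,\ \sigma_{f,i}$ | Covariance matrix; standard deviation of stream $i$ |
| $\Lambda_f(\theta)$ | Centered cumulant generating function $\log\mathbb Ee^{\theta\cdot(X-\lambda)}$ |
| $I_f(x)$ | Rate function $\sup_\theta[\theta\cdot(x-\lambda)-\Lambda_f(\theta)]$ |
| $X\le_{\rm cx}Y$ | $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every convex $\varphi:\mathbb R^k\to\mathbb R$ |
| $\preceq,\ \prec$ | Semidefinite and definite orders on matrices |

We use Strassen's theorem [15]: bounded random vectors satisfy $R\le_{\rm cx}Y$ if and only if they have a coupling with $\mathbb E[Y\mid R]=R$.

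## IV. Emulating One Law by Another

### A. Virtual Arrivals

**Definition 2 (Compatible Process).** Let $\mathbf X=(X(t))$ be i.i.d. with law $f$. A process $r(t)$ is *compatible* if there is a process $Y(t)$, defined jointly with $\mathbf X$, such that:

1. the $Y(t)$ are i.i.d. with law $g$;
2. the conditional law of $Y(1),\dots,Y(t)$ given $\mathbf X$ depends only on $X(1),\dots,X(t)$;
3. $r(t)=\mathbb E[Y(t)\mid\mathbf X]$.

An average of compatible processes is compatible, since one of the couplings can be chosen at random.

A *$\Delta$-shaper* for $r$ holds each random stream at its source. In slot $t$ it releases an amount $\tilde r_i(t)\le r_i(t)$ of traffic that arrived in slots $t-\Delta,\dots,t$. This amount is determined by $X(1),\dots,X(t)$. The *drop rate* is the upper limit of the time average of $\sum_i\mathbb E[r_i(t)-\tilde r_i(t)]$. As $\mathbb Er(t)=\lambda$, this is the rate of traffic that is never released.

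**Proposition 1.** The gap $\delta_\Delta(f,g)$ is at most the drop rate of any $\Delta$-shaper for a compatible process.

*Proof:* Fix a network and a policy for $g$, and run the policy on the virtual arrivals $Y(t)$. Put $\bar x(t)=\mathbb E[x(t)\mid\mathbf X]$. By condition 2, $\bar x(t)$ depends only on actual arrivals before $t$. Since (1) and (2) are linear, $\bar x$ satisfies them with arrivals $r$. It has the same throughput and cost as $x$.

Multiply the flows with label $(i,t_0)$ by $\tilde r_i(t_0)/r_i(t_0)$, where $0/0=0$, and use them to carry the traffic released in slot $t_0$. This is admissible in $\mathcal N^{+\Delta}$ and does not increase cost. At most $r_i(t_0)$ was delivered with this label, so deliveries fall by at most $r_i(t_0)-\tilde r_i(t_0)$. ∎

### B. Finite Buffers

Let $\xi_t$ be i.i.d. copies of a real variable $\xi$ with $|\xi|\le\bar\xi$. For $B>0$, set $q_0=0$ and

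$$q_t=\min\{B,(q_{t-1}+\xi_t)_+\},\qquad o_t=(q_{t-1}+\xi_t-B)_+.$$

The law of $q_t$ increases stochastically with $t$, so the overflow rate $\ell(\xi,B)=\lim_t\mathbb Eo_t$ exists. The following facts are standard.

**Lemma 1.**

(a) Suppose that $Z_0,Z_1,\dots$ stay in an interval of length $B$, and that $Z_t-Z_{t-1}\ge\xi_t-o'_t$ with $o'_t\ge0$. Then $\sum_{t\le n}o'_t\ge\sum_{t\le n}o_t$ for every $n$.

(b) If $\mathbb E\xi=0$, then $\dfrac{\operatorname{Var}\xi}{2(B+\bar\xi)}\le\ell(\xi,B)\le\dfrac{\operatorname{Var}\xi}{2B}$.

(c) Let $s>0$. If $\mathbb Ee^{s\xi}\le1$, then $\ell(\xi,B)\le\bar\xi e^{-sB}$. If $\mathbb Ee^{s\xi}>1$, then $\ell(\xi,B)\ge e^{-sB}$ for all large $B$.

*Proof:* See Appendix A. ∎

### C. Block Shaping

**Corollary 1.** If $\bar X_n\le_{\rm cx}\bar Y_n$, then $\delta_{2n-2}(f,g)=0$. More generally, let $R$ be a function of $\bar X_n$ with $R\le_{\rm cx}\bar Y_n$ and $R_i\ge\underline r_i$ for constants $\underline r_i>0$. Then, for $\Delta>2n-2$,

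$$\delta_\Delta(f,g)\le\sum_i\frac{n\,\mathbb E(\bar X_{n,i}-R_i)^2}{2\underline r_i(\Delta-2n+2)}.\tag{3}$$

*Proof:* Divide time into blocks of $n$ slots. At the end of each block, compute $R$ and draw $\bar Y_n$ from Strassen's coupling. Then draw $n$ virtual arrivals from their conditional law given this average. By exchangeability, each has conditional mean $R$. Place them in the $n$ slots starting with the last slot of the block, and use independent samples of $g$ before the first such slot. This gives a compatible process.

If $R=\bar X_n$, all traffic is released within $2n-2$ slots. Otherwise, release each stream in FIFO order. After each virtual block, keep at most $B_i=\underline r_i(\Delta-2n+2)$ of the leftover traffic. It leaves within $\Delta-2n+2$ further slots. The drop rate of stream $i$ is $\ell(n(\bar X_{n,i}-R_i),B_i)/n$, and Lemma 1(b) gives (3). ∎

**Lemma 2.** Let $U$ be a bounded centered random vector, let $\bar U_n$ be the average of $n$ independent copies, and let $0<\rho<1$.

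(a) If $\Lambda_U(\theta)\le\Lambda_g(\rho\theta)$ for all $\theta$, then $\lambda+\bar U_n\le_{\rm cx}\bar Y_n$ for all large $n$.

(b) Suppose that $\operatorname{Cov}U\preceq\rho^2\Sigma_g$. Fix any sufficiently small $a>0$, and put $Z_n=\bar U_n\mathbb 1\{|\bar U_n|\le a\}$. Then $\lambda+Z_n-\mathbb EZ_n\le_{\rm cx}\bar Y_n$ for all large $n$.

*Proof:* See Appendix B. ∎

By Hoeffding's inequality, $|\mathbb EZ_n|$ and $\mathbb E|\bar U_n-Z_n|^2$ are exponentially small in $n$.

**Corollary 2.** Let $U=P(X-\lambda)$ for a matrix $P$, with $\operatorname{Cov}U\preceq\rho^2\Sigma_g$ for some $0<\rho<1$. Then

$$\limsup_{\Delta\to\infty}\Delta\,\delta_\Delta(f,g)\le\sum_i\frac{\operatorname{Var}(X_i-U_i)}{2\lambda_i}.$$

*Proof:* Use (3) with $R=\lambda+Z_n-\mathbb EZ_n$ and $\underline r_i=\lambda_i-2a$. Let $\Delta\to\infty$, then $n\to\infty$, then $a\to0$. ∎

## V. Test Networks

### A. A Single Link

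**Proposition 2.** Consider one stream with lifetime $L+1\ge2$ on one cost-free link of capacity $C>0$. Its optimal timely throughput under $f$ is $\lambda-\ell(X-C,CL)$.

*Proof:* Serve in FIFO order, and reject new traffic whenever the backlog after service would exceed $CL$. All admitted traffic is on time.

Conversely, under any policy, count only the traffic that is eventually delivered. Its backlog after service is at most $CL$, because it must leave within $L$ slots. Apply Lemma 1(a), with $o'_t$ equal to the arrivals of slot $t$ that are never delivered. ∎

### B. Tests for Several Streams

A single link tests only a sum of streams. The next result provides arbitrary integer weights, including negative ones.

**Proposition 3.** Fix $\theta_1,\dots,\theta_M\in\mathbb Z^k$, not all zero, and $c_1,\dots,c_M\in\mathbb R$. Put $Q=\sum_m\|\theta_m\|_1$. There are $\eta,v>0$, depending only on these data and $A$, with the following properties.

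(a) For $\varphi(a)=\max_m(\theta_m\cdot a-c_m)_+$,
$$\delta_0(f,g)\ge\eta\,[\mathbb E\varphi(X)-\mathbb E\varphi(Y)].$$

(b) If $M=1$, then for all integers $L\ge1$ and $\Delta\ge0$,
$$\delta_\Delta(f,g)\ge\eta\,\big[\ell(\theta_1\cdot X-c_1,\ vL+QA\Delta)-\ell(\theta_1\cdot Y-c_1,\ vL)\big].\tag{4}$$

*Proof:* See Appendix C. ∎

## VI. Characterization of the Gap

### A. No Extra Lifetime

**Theorem 1.** $\delta_0(f,g)=0$ if and only if $X\le_{\rm cx}Y$.

*Proof:* Sufficiency is Corollary 1 with $n=1$.

For necessity, suppose that $\mathbb E\varphi(X)>\mathbb E\varphi(Y)$ for a convex $\varphi$. Approximate $\varphi$ uniformly on $[0,A]^k$ by a maximum of finitely many affine functions with rational slopes. After scaling and adding a constant, the approximation has the form in Proposition 3(a). Hence $\delta_0>0$. ∎

### B. The Three Regimes

**Theorem 2.** The following hold as $\Delta\to\infty$, with constants that depend only on $f$ and $g$.

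(i) If $\Lambda_f(\theta)\le\Lambda_g(\rho\theta)$ for all $\theta\in\mathbb R^k$ and some $0<\rho<1$, then $\delta_\Delta=0$ for all large $\Delta$.

(ii) If $\Lambda_f(\theta)>\Lambda_g(\theta)$ for some $\theta$, then $\delta_\Delta\ge e^{-O(\Delta)}$. If $\Sigma_f\prec\Sigma_g$, then $\delta_\Delta\le e^{-\Omega(\Delta)}$.

(iii) If $\Sigma_f\not\preceq\Sigma_g$, then $\delta_\Delta=\Theta(1/\Delta)$. Otherwise $\delta_\Delta=o(1/\Delta)$.

*Proof:* (i) Apply Lemma 2(a) to $U=X-\lambda$, and then Corollary 1.

(ii) By continuity, we may assume that $\theta=s\theta_1$ with $s>0$ and $\theta_1\in\mathbb Z^k$. Since the means agree, there is a $c_1$ with
$$\mathbb Ee^{s(\theta_1\cdot Y-c_1)}<1<\mathbb Ee^{s(\theta_1\cdot X-c_1)}.$$
The first inequality also holds for some $s'>s$. For large $L$, (4) and Lemma 1(c) give
$$\delta_\Delta\ge\eta\big[e^{-s(vL+QA\Delta)}-\bar\xi e^{-s'vL}\big].$$
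Take $L=K\Delta$ for an integer $K$ with $(s'-s)vK>sQA$. The second term is eventually at most half of the first, which proves the lower bound.

For the upper bound, apply Lemma 2(b) to $U=X-\lambda$. Use (3) with $n=\lfloor\Delta/4\rfloor$ and $R=\lambda+Z_n-\mathbb EZ_n$. The numerators are exponentially small in $n$.

(iii) Taking $n=1$ and $R=\lambda$ in (3) always gives $\delta_\Delta=O(1/\Delta)$. If $\Sigma_f\not\preceq\Sigma_g$, choose an integer vector $\theta_1$ with $\operatorname{Var}(\theta_1\cdot X)>\operatorname{Var}(\theta_1\cdot Y)$, and put $c_1=\theta_1\cdot\lambda$. By (4) and Lemma 1(b),
$$\delta_\Delta\ge\frac\eta2\left[\frac{\operatorname{Var}(\theta_1\cdot X)}{vL+QA\Delta+\bar\xi}-\frac{\operatorname{Var}(\theta_1\cdot Y)}{vL}\right].$$
This is $\Omega(1/\Delta)$ when $L$ is a sufficiently large fixed multiple of $\Delta$. If instead $\Sigma_f\preceq\Sigma_g$, apply Corollary 2 with $U=\rho(X-\lambda)$ and let $\rho\to1$. ∎

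**Remark 1.** In case (i), one shaper works for every network. It converts each policy for $g$ into a policy for $f$ with the same throughput and cost, however small the permitted loss. The new policy is a conditional expectation, and we make no claim about the complexity of computing it.

### C. The Sharp Constant

**Theorem 3.** If $\Sigma_f$ and $\Sigma_g$ are diagonal, then

$$\lim_{\Delta\to\infty}\Delta\,\delta_\Delta(f,g)=\sum_{i=1}^k\frac{(\sigma_{f,i}-\sigma_{g,i})_+^2}{2\lambda_i}.$$

Disjoint single links, without costs or background traffic, attain this limit.

*Proof:* For the upper bound, apply Corollary 2 with the diagonal matrix $P_{ii}=\rho\min\{1,\sigma_{g,i}/\sigma_{f,i}\}$, where $P_{ii}=0$ if $\sigma_{f,i}=0$. Then let $\rho\to1$.

For the lower bound, give each stream its own link. If $\sigma_{f,i}\le\sigma_{g,i}$, give the link capacity zero. Otherwise use capacity $\lambda_i$ and lifetime $L+1$, where
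$$L=1+\lfloor\Delta\sigma_{g,i}/(\sigma_{f,i}-\sigma_{g,i})\rfloor.$$
By Proposition 2 and Lemma 1(b), this link contributes at least
$$\frac{\sigma_{f,i}^2}{2(\lambda_i(L+\Delta)+A)}-\frac{\sigma_{g,i}^2}{2\lambda_iL}=\frac{(\sigma_{f,i}-\sigma_{g,i})^2+o(1)}{2\lambda_i\Delta}.\qquad∎$$

### D. The Sharp Exponent

Let $k=1$. For $C>\lambda$, define the inverse effective bandwidth
$$\theta_f(C)=\sup\{\theta\ge0:\Lambda_f(\theta)\le\theta(C-\lambda)\}\in(0,\infty],$$
and put

$$\tau(f,g)=\sup_{C>\lambda}\ \frac1C\left(\frac1{\theta_f(C)}-\frac1{\theta_g(C)}\right).\tag{5}$$

The expression under the supremum vanishes for $C\ge A$. If $\sigma_f<\sigma_g$, it is nonpositive near $\lambda$, so $0\le\tau<\infty$.

**Theorem 4.** Let $k=1$ and $0<\sigma_f<\sigma_g$. Suppose that $\Lambda_f(\theta)\le\Lambda_g(\rho\theta)$ for all $\theta\le0$ and some $0<\rho<1$. Then

$$\lim_{\Delta\to\infty}\frac1\Delta\log\delta_\Delta(f,g)=-\frac1{\tau(f,g)},$$

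with the value $-\infty$ if $\tau=0$. Single cost-free links attain this exponent.

*Proof:* The upper bound is proved in Appendix D. For the lower bound, assume that $\tau>0$, and choose $C,s,s'$ with $\theta_f(C)<s<s'<\theta_g(C)$. For large $\Delta$, Proposition 2 and Lemma 1(c) give
$$\delta_\Delta\ge e^{-sC(L+\Delta)}-\bar\xi e^{-s'CL}.$$
Take $L=\lceil s\Delta/(s'-s)\rceil+L_0$, where the constant $L_0$ makes the second term at most half of the first. Then
$$\liminf_{\Delta\to\infty}\frac1\Delta\log\delta_\Delta\ge-\frac{C}{1/s-1/s'}.$$
Let $s\downarrow\theta_f(C)$ and $s'\uparrow\theta_g(C)$, and optimize over $C$. ∎

## VII. Illustrative Examples

*1) Two slots suffice.* Let $f$ be uniform on $\{1,3\}$, and let $g$ give probabilities $3/16,10/16,3/16$ to $0,2,4$. Although $f$ has smaller variance, a link of capacity 2 with lifetime 1 gives $\delta_0\ge1/8$.

Both $\bar X_2-2$ and $\bar Y_2-2$ are symmetric. The first has modulus 1 with probability $1/2$ and is otherwise zero. The second has modulus at least 1 with probability $69/128$. Hence $\bar X_2\le_{\rm cx}\bar Y_2$, and $\delta_2=0$.

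*2) Smaller variance does not suffice.* Let $g$ be uniform on $\{0,2\}$, and let $f$ give probabilities $8/9,1/9$ to $3/4,3$. Then $\sigma_f^2=1/2$ and $\sigma_g^2=1$. For $s\ge0$,
$$\Lambda_f(-s)\le\tfrac14\min\{s,s^2\}\le\log\cosh(0.8s),$$
so Theorem 4 applies. Taking $C=2$ in (5) shows that $\tau>0$. The gap decays exponentially and is never zero.

*3) Larger variance.* If $f$ is uniform on $\{0,2\}$ and $g$ is uniform on $\{1/2,3/2\}$, Theorem 3 gives $\delta_\Delta\sim1/(8\Delta)$.

## VIII. Extensions

### A. Several Services and Processing

Proposition 1 uses only that the constraints are linear and that the flow of each label can be scaled down. Both properties hold in the layered cloud model of [1], which has several destinations, processing workloads and flow scaling. With throughput measured in input units, Theorems 1–4 therefore also hold for that larger class of networks.

### B. Whole Packets

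Theorem 1 fails for indivisible packets. Let the random stream share a link of capacity 2 with two unit-rate background streams. Let each of these share a separate link of capacity 1 with a third unit-rate stream. Give the four streams weights $6,2,2,3$, and realize these weights as in Appendix C-B. Every route has at most two shared links, so the routing property needed there holds.

With whole packets, the best weight per slot is $4$, $9$ or $15$ for $0$, $1$ or $2$ arrivals. Since $(4+15)/2>9$, arrivals uniform on $\{0,2\}$ beat constant arrivals at a suitable cost budget.

## IX. Conclusions

For divisible traffic and bounded i.i.d. arrivals of equal mean, the convex order is the exact criterion for one law to be as good as another on every network. Finite extra lifetime relaxes this criterion, up to a margin, to a comparison of cumulant generating functions. When that comparison fails, covariances decide whether the remaining loss is of order $1/\Delta$.

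We have not determined the exact rates in the boundary cases of Theorem 2, the constant for correlated streams, or the exponent without the assumptions of Theorem 4. Our proof of Theorem 2(i) also gives no explicit value of $\Delta$.

## Appendix A: Proof of Lemma 1

Let $i_t=(-q_{t-1}-\xi_t)_+$. Write $S_t,I_t,O_t,O'_t$ for the partial sums of $\xi_t,i_t,o_t,o'_t$. Then $q_t=S_t+I_t-O_t$.

(a) Translate the interval to $[0,B]$. Write $Z_t=S_t+I'_t-O'_t$, where $I'$ is nonnegative and nondecreasing. We show by induction that $O_t\le O'_t$ and $I_t\le I'_t$. At most one of $O$ and $I$ increases at time $t$.

- If $O$ increases, then $q_t=B$, and $O'_t-O_t=(q_t-Z_t)+(I'_t-I_t)\ge0$.
- If $I$ increases, then $q_t=0$, and $I'_t-I_t=Z_t+(O'_t-O_t)\ge0$.

(b) We have $(q_{t-1}+\xi_t)^2=q_t^2+2Bo_t+o_t^2+i_t^2$. Take expectations and average over time. The averages of $\mathbb Ei_t$ and $\mathbb Eo_t$ both tend to $\ell$, and $i_t,o_t\le\bar\xi$. Hence $2B\ell\le\operatorname{Var}\xi\le2(B+\bar\xi)\ell$.

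(c) If $o_t>0$, some sum of consecutive increments ending at $t$ exceeds $B$. When $\mathbb Ee^{s\xi}\le1$, this has probability at most $e^{-sB}$, by the maximal inequality for nonnegative supermartingales.

Now let $\mathbb Ee^{s\xi}>1$, and let $I_\xi$ be the rate function of $\xi$. By Legendre duality, there are $0<x'<x$ with $I_\xi(x)<sx'$. Take $n=\lceil(B+1)/x'\rceil$. Cramér's theorem gives $\mathbb P(S_n>nx')\ge e^{-nI_\xi(x)-o(n)}$. A window with such a sum has overflow at least 1. Thus $\ell\ge n^{-1}e^{-nI_\xi(x)-o(n)}\ge e^{-sB}$ for large $B$. ∎

## Appendix B: Proof of Lemma 2

Both hypotheses imply $\operatorname{Cov}U\preceq\rho^2\Sigma_g$, so $U$ lies in the range of $\Sigma_g$. By restricting to that subspace, we may assume that $\Sigma_g\succ0$. Let $\mathcal K_\rho$ be the convex hull of the support of $g$, shrunk toward $\lambda$ by the factor $\rho$. The letter $K$ denotes constants independent of $n$.

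### A. A Half-Space Estimate

Fix any $0<\rho<1$ and $\kappa>0$. We show that for large $n$, all $y\in\mathcal K_\rho$ and all unit vectors $u$,

$$\mathbb P(u\cdot\bar Y_n\ge u\cdot y)\ge K^{-1}e^{-(1+\kappa)nI_g(y)}.\tag{6}$$

Put $z=(u\cdot(y-\lambda))_+$ and $\Lambda_u(s)=\Lambda_g(su)$, and let $s\ge0$ solve $\Lambda_u'(s)=z$. The pairs $(u,z)$ form a compact set on which $s$ is continuous. So $s$ is bounded, and $\Lambda_u''$ lies between positive constants $v_0$ and $v_1$ on $[0,s]$.

Under the law tilted by $su$, the Berry–Esseen theorem shows that the event
$$0\le\sqrt n\,\big(u\cdot(\bar Y_n-\lambda)-z\big)\le1$$
has probability bounded away from zero for large $n$. Undoing the tilt bounds the probability in (6) below by $K^{-1}e^{-nJ-s\sqrt n}$, where $J=sz-\Lambda_u(s)$. Now $v_0s^2/2\le J\le I_g(y)$, so $s\sqrt n\le\kappa nJ+1/(2\kappa v_0)$. This proves (6).

A convex function is at least its value at $y$ on some half-space whose boundary contains $y$. Therefore every convex $\varphi\ge0$ satisfies

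$$\varphi(y)\le Ke^{(1+\kappa)nI_g(y)}\,\mathbb E\varphi(\bar Y_n),\qquad y\in\mathcal K_\rho.\tag{7}$$

### B. An Exponential Moment

In case (a), put $Z_n=\bar U_n$ and $\Theta=\mathbb R^k$. Letting $|\theta|\to\infty$ in the hypothesis shows that $\lambda+Z_n\in\mathcal K_\rho$.

In case (b), increase $\rho$ slightly. Then $\Lambda_U(\theta/\rho)\le\Lambda_g(\theta)$ on a ball $\Theta$ about zero. Choose $a$ so that $|y-\lambda|\le2a$ implies $y\in\mathcal K_\rho$ and $\nabla I_g(y)\in\frac12\Theta$.

The function $F_y(\theta)=\theta\cdot(y-\lambda)-\Lambda_g(\theta)$ has bounded Hessian and attains its maximum $I_g(y)$ at $\nabla I_g(y)$. Integrate over the ball of radius $n^{-1/2}$ about this point. For large $n$ and every possible value $y$ of $\lambda+Z_n$, this gives
$$e^{nI_g(y)/\rho}\le Kn^{k/2}\int_\Theta e^{nF_y(\theta)/\rho}\,d\theta.$$
Since $Z_n$ is either $0$ or $\bar U_n$, taking expectations yields

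$$\mathbb Ee^{nI_g(\lambda+Z_n)/\rho}\le1+Kn^{k/2}\int_\Theta e^{-n(1/\rho-1)\Lambda_g(\theta)}\,d\theta=O(1).\tag{8}$$

The last step uses $\Lambda_g(\theta)\ge K^{-1}\min\{|\theta|,|\theta|^2\}$. The bound remains valid with $Z_n-\mathbb EZ_n$ in place of $Z_n$, because $I_g$ is Lipschitz on $\mathcal K_\rho$ and $n\mathbb EZ_n\to0$.

### C. Passing to the Limit

Put $W_n=\sqrt n(Z_n-\mathbb EZ_n)$ and $V_n=\sqrt n(\bar Y_n-\lambda)$. They converge in law to centered Gaussian vectors $W$ and $V$, with covariances $\operatorname{Cov}U$ and $\Sigma_g$.

Suppose that for infinitely many $n$ there is a convex $\varphi_n$ with $\mathbb E\varphi_n(W_n)>\mathbb E\varphi_n(V_n)$. Subtract a supporting affine function so that $\varphi_n\ge0=\varphi_n(0)$. By (7), $\mathbb E\varphi_n(V_n)$ is positive, and we normalize it to 1.

Take $\kappa$ with $1+\kappa<1/\rho$. Since $I_g(y)=O(|y-\lambda|^2)$ near $\lambda$, (7) bounds the $\varphi_n$ uniformly on each compact set for large $n$. A subsequence therefore converges locally uniformly to a convex $\varphi\ge0$ with $\varphi(0)=0$.

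By (7) and (8), the variables $\varphi_n(W_n)$ are uniformly integrable, so $\mathbb E\varphi(W)\ge1$. Fatou's lemma gives $\mathbb E\varphi(V)\le1$. But $\rho V$ has the law of $W$ plus an independent centered Gaussian vector. Hence
$$1\le\mathbb E\varphi(W)\le\mathbb E\varphi(\rho V)\le\rho\,\mathbb E\varphi(V)\le\rho,$$
a contradiction. ∎

## Appendix C: Proof of Proposition 3

In part (a), set $L=\Delta=0$. Choose $v>0$ with $v+c_m-\theta_m\cdot a\ge0$ for all $m$ and all $a\in[0,A]^k$.

### A. Shared Links

For each $i$, form a rooted tree whose vertices are streams. The root is random stream $i$, and the other vertices are background streams of rate $A$. The root has one child $i'$, which has a child $i''$. For each $m$, attach $|\theta_{mi}|$ further leaves and mark them with $m$. Attach them to $i'$ if $\theta_{mi}>0$, and to $i''$ if $\theta_{mi}<0$.

Each parent and child share a *tree link* of capacity $A$. One more background stream, the *probe*, has rate $v$. For each $m$, it shares a *test link* with all leaves marked $m$. This link has capacity $v+c_m+A\sum_i(-\theta_{mi})_+$.

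Suppose that root $i$ sends $a_i$ and all tree links are full. Then streams at even depth send $a_i$, and streams at odd depth send $A-a_i$. Test link $m$ has room $v+c_m-\theta_m\cdot a$ left for the probe.

Give the probe weight $w_j=1$. Give every other stream $j$ a weight $w_j$ equal to $Q$ times the number of its tree links, plus $Q$ if it is a root.

### B. Realization with One Destination

Number the shared links $1,\dots,N$, with the tree links first in order of depth. Number the streams $1,\dots,J$.

Each stream has its own source and a route that visits its shared links in increasing order. Use private connecting paths of large capacity, so that shared link $p$ is hop $2p$ on every route that contains it. Each route reaches a private *exit node* after $2N+1$ hops. All paths from sources to a given node then have the same length.

Every path from the source of $j$ to the exit of $j$ contains all the shared links of $j$. This is clear for the first and last of them. For an inner vertex of a tree, trace the path backward: a link shared with a child can be entered only from the preceding shared link of $j$ or from that child's source. For the probe, every other route that leaves a test link goes directly to its own exit.

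Put $D=L+\Delta+1$, and join exit $j$ to $d$ by a private path of $jD$ links. Stream $j$ has lifetime $2N+1+jD$, and the probe has $L$ more. Even in $\mathcal N^{+\Delta}$, stream $j$ cannot be delivered through an exit $j'>j$.

Let $\eta=1/(J\max_jw_j)$. The link leaving source $j$ costs $j/J-\eta w_j$. The link leaving exit $j$ costs $1-j/J$. All other links are free. A unit of stream $j$ delivered through exit $j'\le j$ contributes
$$\eta w_j-(j-j')/J$$
to throughput minus cost. This is nonpositive unless $j'=j$. Undelivered traffic also makes a nonpositive contribution.

Call traffic *proper* if it is delivered through its own exit. Throughput minus cost is then at most $\eta$ times the weight of the proper traffic, up to a bounded term for traffic in transit. Equality holds if only proper traffic is sent.

### C. Performance under the Two Laws

Fix a policy and a sample path, and decompose the flow into paths. Let $y_j(t)$ be the proper traffic of stream $j$ that crosses its shared link $p$ in slot $t+2p$. This does not depend on $p$, because a stream with several shared links has no time to wait.

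From here on, index the roots by $1,\dots,k$ and the probe by $0$, and write $y=(y_1,\dots,y_k)$. Let $\varepsilon(t)\ge0$ be the sum over tree links of $A-y_{\rm parent}(t)-y_{\rm child}(t)$. Each marked leaf of tree $i$ differs from its nominal value, $y_i$ or $A-y_i$, by at most $\varepsilon$. Hence

$$y_0+\theta_m\cdot y\le v+c_m+Q\varepsilon.\tag{9}$$

The weight of the proper traffic with index $t$ is

$$w+Q\sum_{i=1}^ky_i+y_0-Q\varepsilon,\tag{10}$$

where $w$ is $QA$ times the number of tree links. Put $w^\star=w+Q\sum_i\lambda_i+v$.

*Under $g$.* Send all root traffic at once, fill the tree links, and give the remaining room to the probe in FIFO order. All waiting and discarding take place at the sources. The average weight is $w^\star-\mathbb E\varphi(Y)$ in part (a). In part (b), the probe can hold a backlog of $vL$, and the average weight is $w^\star-\ell(\theta_1\cdot Y-c_1,vL)$.

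*Under $f$, part (a).* Here $y_i\le a_i$ and $y_0\le v$. By (9),
$$y_0\le v-\varphi(a)+Q\varepsilon+Q\sum_{i=1}^k(a_i-y_i).$$
So every policy has average weight at most $w^\star-\mathbb E\varphi(X)$.

*Under $f$, part (b).* For $0\le j\le k$, let $d_j(t)$ be the arrivals of slot $t$ that are not proper. Let $q_j(t)=\sum_{t'\le t}(a_j-d_j-y_j)(t')$, where $a_0=v$. The lifetimes give $0\le q_0\le vL$, and $0\le q_i\le A\Delta$ for $i\ge1$. Thus
$$Z=q_0+\sum_{i=1}^k\theta_{1i}q_i$$
stays in an interval of length $vL+QA\Delta$. By (9),
$$Z(t)-Z(t-1)\ge\theta_1\cdot a(t)-c_1-o'_t,\qquad o'=d_0+Q\sum_{i=1}^kd_i+Q\varepsilon.$$
By (10), the average weight is $w^\star$ minus the average of $\mathbb Eo'_t$. Lemma 1(a) bounds it above by $w^\star-\ell(\theta_1\cdot X-c_1,vL+QA\Delta)$.

Finally, take the budget $h$ to be the cost of the policy described for $g$. A policy for $f$ within this budget loses at least $\eta$ times the difference of the average weights in throughput. ∎

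## Appendix D: Upper Bound in Theorem 4

We stretch each large burst in time until its output is no less likely under $g$, at the exponential scale, than the burst was under $f$. We then turn this comparison into an exact causal coupling. Only the block length $n$ tends to infinity, and constants may depend on all the other parameters.

### A. Margins

Fix $\tau'>\tau(f,g)$. For a rational $\beta<1$, let $f'$ be the law of $\lambda+(X-\lambda)/\beta^2$, and let $g'$ be the law of $\lambda+\beta(Y-\lambda)$. Choose $\beta$ so close to 1 that
$$\rho\le\beta^3,\qquad\sigma_{f'}<\sigma_{g'},\qquad\tau(f',g')\le\tau'.$$
The last condition can be met for the following reason. For all $\beta$ near 1, the expression in (5) is nonpositive on a fixed interval $(\lambda,\lambda+\epsilon)$. Outside this interval it converges uniformly as $\beta\to1$, because $1/\theta_f$ and $1/\theta_g$ are continuous and vanish beyond $A$.

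We now have $\Lambda_{f'}\le\Lambda_{g'}$ on $(-\infty,0]$, so $f'$ is supported on $[0,\infty)$. Fix $a>0$ so small that $I_{g'}\le I_{f'}$ on $(-\infty,\lambda+a]$ and that Lemma 2(b) applies to $U=(X-\lambda)/\beta^2$.

By convexity, $I_g\le\beta I_{g'}$. Also, $I_{g'}=\infty$ outside $\mathcal K_\beta$. If $x$ is the average of $n$ samples of $f'$, Chernoff's bound gives $\mathbb P(nI_{f'}(x)>s)\le2e^{-s}$. Hence, for every $0<\alpha<1$,

$$\mathbb Ee^{\alpha nI_{f'}(x)}=O(1),\qquad\mathbb E\big[e^{\alpha nI_{f'}(x)};\ |x-\lambda|>a\big]\to0.\tag{11}$$

### B. Stretching a Burst

Suppose that $I_{f'}(x)<\infty$. Put $\omega(x)=1$ if $x\le\lambda+a$, and $\omega(x)=\min\{x/\lambda,\ 1+\tau'I_{f'}(x)\}$ otherwise. We claim that

$$\omega(x)\,I_{g'}\big(x/\omega(x)\big)\le I_{f'}(x).\tag{12}$$

This is clear if $x\le\lambda+a$ or $\omega=x/\lambda$. In the remaining case $x/\omega>\lambda$, and the left side equals $\sup_{\theta>0}\theta(x-C_\theta\omega)$, where $C_\theta=\lambda+\Lambda_{g'}(\theta)/\theta$. We have $\theta_{g'}(C_\theta)=\theta$ and $x-C_\theta\le I_{f'}(x)/\theta_{f'}(C_\theta)$. By (5),
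$$\theta(x-C_\theta\omega)\le\theta I_{f'}(x)\left(\frac1{\theta_{f'}(C_\theta)}-C_\theta\tau'\right)\le I_{f'}(x),$$
which proves (12).

### C. One Frame

Fix an integer $D\ge1$. A *frame* consists of $M$ blocks of $n$ slots. Here $M_0=\beta M$ is an integer, and $W=M-M_0>D$ will be large. For $j\le M_0$, let $x_j=\lambda+(\bar X^{(j)}-\lambda)/\beta^2$, where $\bar X^{(j)}$ is the mean arrival in block $j$. For $j>M_0$, put $x_j=\lambda$.

Measure time in blocks. Starting at time 0, serve $x_1,\dots,x_{M_0}$ in order, each at constant speed for a duration $\omega(x_j)$. Let $z=\sum_j(\omega(x_j)-1)$ be the total lag. Then serve the remaining amount $\lambda W$ at constant speed in the remaining time $W-z$.

If some $x_j$ would take the accumulated lag above $D$, call the frame *bad*. In that case use speed $\lambda$ from the start of that segment until time $M$. A bad frame has $\sum_jI_{f'}(x_j)>D/\tau'$. By (11), for every $0<\alpha<1$,

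$$p_n:=\mathbb P(\text{bad})=O(e^{-\alpha nD/\tau'}).\tag{13}$$

Let $y_b$ be the amount served during $[b-1,b]$. It depends only on $x_1,\dots,x_b$, because segment $j$ starts no earlier than time $j-1$. In a good frame, $\sum_by_b=\sum_jx_j$, and the service of $x_j$ ends between times $j$ and $j+D$.

Let $J$ be the first index with $|x_J-\lambda|>a$, or $J=\infty$ if there is none. Then $y_b=x_b$ for $b<J$. Given $J$, the remaining outputs depend only on $x_J,x_{J+1},\dots$.

For large $W$, all speeds lie in $\mathcal K_\beta$. The integral of $I_g(\text{speed})$ over the last segment of a good frame is at most
$$Kz^2/W\le(KD\tau'/W)\sum_{j\ge J}I_{f'}(x_j),$$
with $K$ independent of $W$. Put $\beta'=(1+\beta)/2$. By (12) and Jensen's inequality, we can fix $W$ so large that every frame satisfies

$$\sum_{b\ge J}I_g(y_b)\le\beta'\sum_{j\ge J}I_{f'}(x_j).\tag{14}$$

### D. An Exact Causal Coupling

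Let $m_b$ be the exponentially small mean $\mathbb EZ_n$ from Lemma 2(b) if $b\le M_0$, and let $m_b=0$ otherwise. Choose $\kappa>0$ with $(1+\kappa)\beta'<1$. Given the arrivals, draw virtual block averages independently, with conditional means $y_b-m_b$, as follows.

- If $b<J$ and $b\le M_0$, use the coupling from Lemma 2(b) and Strassen's theorem.
- If $J=\infty$ and $b>M_0$, use the law of $\bar Y_n$.
- If $b\ge J$, mix the conditional laws of $\bar Y_n$ on $\{\bar Y_n\ge y_b-m_b\}$ and $\{\bar Y_n\le y_b-m_b\}$ to obtain the required mean.

In the last case, (6) on $\mathcal K_{\beta'}$ bounds the density relative to the law of $\bar Y_n$ by $Ke^{(1+\kappa)nI_g(y_b)}$. The shift $m_b$ affects only the constant, since $nm_b\to0$. In the first case, integrating over $|x_b-\lambda|\le a$ gives a measure dominated by the law of $\bar Y_n$.

Let $\pi$ be the density of the $M$ virtual averages relative to $M$ independent copies of $\bar Y_n$. Summing over the values of $J$, and using (14) and (11), gives

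$$\pi\le1+K^M\sum_{i=1}^{M_0}\mathbb E\Big[e^{(1+\kappa)\beta'n\sum_{j\ge i}I_{f'}(x_j)};\ |x_i-\lambda|>a\Big]=1+o(1).$$

Thus $\pi\le1/\beta$ for large $n$. In each frame, use the coupling above with probability $\beta$. Otherwise, draw the $M$ averages from the density $(1-\beta\pi)/(1-\beta)$, independently of the arrivals. The virtual averages now have exactly the product law.

Their conditional means are $\beta y_b$ plus constants, and their unconditional means are $\lambda$. The conditional means are therefore

$$r_b=\lambda+\beta(y_b-\mathbb Ey_b).$$

Expand virtual block $b$ into $n$ arrivals as in Corollary 1, and place it in block $b+2$. Repeat independently over frames, and use independent samples of $g$ in the initial slots. This gives a compatible process.

### E. Filling It with Actual Traffic

Average the $M$ compatible processes given by the $M$ shifts of the frame boundaries. In block $b$ of its frame, assign each copy traffic at rate $u_b/M$, where $u_b=(1-\beta)\lambda+\beta x_b\ge0$. In each actual block, exactly $\beta M$ copies have $b\le M_0$. The assigned rates therefore add up to the actual block average. We can thus treat each copy separately, omitting its weight $1/M$ and its initial partial frame.

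Let $u[b]$, $r[b]$ and $r^0[b]$ be the partial sums, within a frame, of $u_b$, $r_b$ and $r_b^0=(1-\beta)\lambda+\beta y_b$. In a good frame,
$$r^0[b]\le u[b]\le r^0[\min\{b+D,M\}].$$
We have $r_b^0\ge(1-\beta)\lambda$ and $r_b^0-r_b=\beta(\mathbb Ey_b-\lambda)\to0$. So, for large $n$,
$$r^0[b-1]\le r[b]\le r^0[b+1]\qquad(1\le b<M).$$
Good frames preserve the total, so $\sum_b(\mathbb Ey_b-\lambda)=O(p_n)$. Hence $|r[M]-u[M]|=O(p_n)$ in a good frame.

Match the frame's traffic to its offered service in order, and discard whatever cannot be matched in time. By the two displays, in a good frame the traffic of block $j$ is matched only to services $r_b$ with $j-1\le b\le j+D+1$. These take place in blocks $j+1,\dots,j+D+3$. The matched traffic is therefore available, and it waits fewer than $(D+4)n$ slots.

A good frame loses $O(p_n)$ per slot, and a bad frame loses $O(1)$ per slot. Proposition 1 gives $\delta_{(D+4)n}=O(p_n)$. By (13) and monotonicity in $\Delta$,

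$$\limsup_{\Delta\to\infty}\frac1\Delta\log\delta_\Delta\le-\frac{\alpha D}{(D+4)\tau'}.$$

Let $\alpha\uparrow1$, $D\to\infty$ and $\tau'\downarrow\tau(f,g)$. ∎
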